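# A SHORT CONVERGENCE PROOF FOR TRUST-REGION PROPER ORTHOGONAL DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust-region proper orthogonal decomposition (TRPOD) minimizes an objective using non-quadratic models with inexact gradients. The convergence theorem of Arian, Fahl and Sachs states that a subsequence of the model gradients tends to zero. It assumes that the objective is bounded below with Lipschitz gradient, that the model curvatures are bounded, and that the relative gradient error along the steps stays below an explicit threshold. We give a short, self-contained proof with the same threshold. The line search test and the ratio test each ask whether an auxiliary function decreases, so a single one-line estimate settles both. The original proof tacitly takes the trial points to lie in the region where the objective is smooth. We assume either this or a closed initial level set, and show that the statement can fail if neither holds.

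**Key words.** trust region, proper orthogonal decomposition, inexact gradient, global convergence

**Subject classification.** Applied Numerical Mathematics

## 1. Introduction.

We give a short proof of the global convergence theorem for the TRPOD method [1, Theorem 4.4]. The method replaces an expensive objective $f$ by reduced order models $m_k$. It judges each step by the ratio $\rho_k$ of actual to predicted reduction, and it shrinks the trust region unless $\rho_k$ reaches a threshold $\eta_2$. It was introduced for flow control and has also been applied to other control problems, see e.g. [9]. The theorem tolerates any bound $\zeta<1-\eta_2$ on the relative gradient error.

The proof in [1] combines the work of Toint [10] and Carter [2]. It quotes a sufficient decrease theorem for non-quadratic models. If the model gradients stay away from zero, this makes the radii summable. A lemma on the angle between step and model gradient then allows a passage to the limit in an estimate of $1-\rho_k$. Recent analyses of related inexact methods also go through summable radii [5, 11].

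For quadratic models there is a shorter classical route, which bounds the radii from below, see e.g. [3, 4, 7, 8]. It divides the model error by a Cauchy decrease bound. That bound guarantees only a fraction $c<1$ of the linear decrease, so a gradient error $\zeta$ enters as $\zeta/c$. Used in this form, the route does not reach the threshold $1-\eta_2$.

Our proof rests on the observation that $\rho_k>\eta_2$ holds exactly when the step decreases the function $f-\eta_2m_k$. For small radii, the condition $\zeta<1-\eta_2$ makes the step a descent direction for this function. The test in the line search has the same form, with another auxiliary function. One elementary inequality therefore handles both tests, and the classical lower bound on the radii finishes the proof. No summability, angle lemma or estimate of a quotient is needed, and no result of [1, 2, 10] is used.

Section 2 recalls the method, and section 3 contains the theorem and its proof. Section 4 gives two examples on the hypotheses. Section 5 compares the argument with earlier ones.

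## 2. The Trust-Region Proper Orthogonal Decomposition (TRPOD) Scheme.

Let $f,m_k:\mathbb R^n\to\mathbb R$, where each model $m_k$ is differentiable, and write $g_k:=\nabla m_k(u_k)$. In [1] the model is built from flow snapshots at the control $u_k$. Its construction plays no part in the convergence theorem.

**Algorithm 1: Trust-region iteration**

Fix $u_0$, $\delta_0>0$, $0<\eta_1<\eta_2<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$. For $k=0,1,\dots$:

1. Build a model $m_k$ at $u_k$. After a rejected step, keep the previous model.
2. Obtain $s_k$ from Algorithm 2 and form
$$pred_k=m_k(u_k)-m_k(u_k+s_k),\qquad \rho_k=\frac{f(u_k)-f(u_k+s_k)}{pred_k}.$$
3. Set
$$(u_{k+1},\delta_{k+1})=\begin{cases}(u_k+s_k,\ \gamma_3\delta_k)&\text{if }\rho_k\ge\eta_2,\\ (u_k+s_k,\ \gamma_2\delta_k)&\text{if }\eta_1<\rho_k<\eta_2,\\ (u_k,\ \gamma_1\delta_k)&\text{if }\rho_k\le\eta_1.\end{cases}$$

Iterations with $\rho_k>\eta_1$ are called *successful*. The step rule is due to Toint [10].

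**Algorithm 2: Step determination**

Fix $0<\alpha<\beta<1$, $0<\nu_1<1$, $\nu_2,\nu_3>0$ and $0<\mu\le1$.

*Phase 1.* Choose $\lambda_k^A$ with
$$m_k(u_k-\lambda_k^Ag_k)\le m_k(u_k)-\alpha\lambda_k^A\|g_k\|^2,\qquad \|\lambda_k^Ag_k\|\le\delta_k,\tag{2.1}$$
$$\lambda_k^A\ge\lambda_k^B\quad\text{or}\quad\lambda_k^A\ge\min\{\nu_1\delta_k/\|g_k\|,\ \nu_2\}.\tag{2.2}$$
Here $\lambda_k^B$, if it is used, is a positive number with
$$m_k(u_k-\lambda_k^Bg_k)\ge m_k(u_k)-\beta\lambda_k^B\|g_k\|^2.\tag{2.3}$$
Set $s_k=-\lambda_k^Ag_k$.

*Phase 2.* If $\delta_k\ge\nu_3$, this step may be replaced by any $s_k$ with $\|s_k\|\le\delta_k$ and
$$m_k(u_k)-m_k(u_k+s_k)\ge\mu\,\big(m_k(u_k)-m_k(u_k-\lambda_k^Ag_k)\big).$$

The theorem concerns an infinite run with $g_k\ne0$, as the quotients in its statement and in the algorithms require. Then $\lambda_k^A>0$ by (2.2). Whether or not Phase 2 is entered, (2.1) gives
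$$pred_k\ge\mu\alpha\lambda_k^A\|g_k\|^2>0.\tag{2.4}$$
In particular, $f(u_k)$ is nonincreasing, and all iterates lie in the level set
$$\mathcal L_0=\{u\in\mathbb R^n\mid f(u)\le f(u_0)\}.$$

## 3. Convergence Results.

Let $\mathcal U_0$ be an open convex set containing $\mathcal L_0$. The *standard assumptions* of [1] are that, on $\mathcal U_0$,

- $f$ is continuously differentiable and bounded below,
- $\nabla f$ has Lipschitz constant $L$.

They give no smoothness outside $\mathcal U_0$. In [1, (4.16)] the Lipschitz bound is applied along the trial steps, which presupposes the first alternative of the following condition.

> **(D)** Either $u_k+s_k\in\mathcal U_0$ for all large $k$, or $\mathcal L_0$ is closed.

Condition (D) is automatic if $f$ is continuous on $\mathbb R^n$. Example 1 shows that it cannot be omitted.

For a function $h$ that is differentiable at $u$, Toint's curvature along $s\neq0$ is
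$$\omega(h,u,s):=\frac{2}{\|s\|^2}\big(h(u+s)-h(u)-\nabla h(u)^Ts\big).$$
It is linear in $h$ and vanishes for affine $h$. If $u$ and $u+s$ lie in $\mathcal U_0$, then
$$\omega(f,u,s)=\frac2{\|s\|^2}\int_0^1\big(\nabla f(u+ts)-\nabla f(u)\big)^Ts\,dt\le L.\tag{3.1}$$
We put $\omega_k:=\omega(m_k,u_k,-\lambda_k^Bg_k)$ if $\lambda_k^B$ is used, and $\omega_k:=0$ otherwise.

Our only tool is the familiar fact that a short step in a descent direction decreases a function.

**LEMMA 3.1.** *Let $h$ be differentiable at $u$, and let $g\ne0$, $\sigma,C>0$ and $0<\lambda<2\sigma/C$. If $\nabla h(u)^Tg\ge\sigma\|g\|^2$ and $\omega(h,u,-\lambda g)\le C$, then $h(u-\lambda g)<h(u)$.*

*Proof:* By the definition of $\omega$, we have $h(u-\lambda g)-h(u)\le\lambda\|g\|^2\,(-\sigma+C\lambda/2)<0$. □

The following is Theorem 4.4 of [1], with (D) made explicit.

**THEOREM 3.2 (Arian, Fahl, Sachs '00).** *Let $\{u_k\}$ be produced by Algorithms 1 and 2, and let the standard assumptions and (D) hold. Suppose that there are constants $N$, $c_b>0$ and $0<\zeta<1-\eta_2$ such that, for all $k>N$,*
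$$\frac{|(g_k-\nabla f(u_k))^Ts_k|}{\|g_k\|\,\|s_k\|}\le\zeta\tag{3.2}$$
*and*
$$b_k:=1+\max_{0\le i\le k}\max\{\omega_i,\ |\omega(m_i,u_i,s_i)|\}\le c_b.\tag{3.3}$$
*Then*
$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof:* We use Lemma 3.1 with $u=u_k$, $g=g_k$ and
$$\sigma:=\min\{1-\beta,\ 1-\eta_2-\zeta\},\qquad C:=L+c_b,\qquad\kappa:=2\sigma/C.$$
Let $k>N$. Under the first alternative of (D), take $N$ so large that $u_k+s_k\in\mathcal U_0$ for all such $k$.

*(a) The line search.* Suppose that $\lambda_k^B$ is used, and let $h(u)=m_k(u)-\beta g_k^Tu$. Then $\nabla h(u_k)^Tg_k=(1-\beta)\|g_k\|^2$ and $\omega(h,u_k,-\lambda_k^Bg_k)=\omega_k\le C$. Condition (2.3) says that the step $-\lambda_k^Bg_k$ does not decrease $h$, so the lemma forces $\lambda_k^B\ge\kappa$. In either case of (2.2), therefore,
$$\lambda_k^A\|g_k\|\ge\min\{\kappa\|g_k\|,\ \nu_2\|g_k\|,\ \nu_1\delta_k\}.\tag{3.4}$$

*(b) The ratio test.* Suppose that $\delta_k<\min\{\nu_3,\kappa\|g_k\|\}$. Then $s_k=-\lambda_k^Ag_k$ with $\lambda_k^A<\kappa$, and (3.2) gives
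$$\nabla f(u_k)^Tg_k\ge(1-\zeta)\|g_k\|^2.$$

The trial point lies in $\mathcal U_0$ under the second alternative of (D) as well. Otherwise there is a least $\lambda_*\in(0,\lambda_k^A]$ with $u_k-\lambda_*g_k\notin\mathcal U_0$. By (3.1) and the lemma with $h=f$, we have $u_k-\lambda g_k\in\mathcal L_0$ for $0<\lambda<\lambda_*$. Closedness then gives $u_k-\lambda_*g_k\in\mathcal L_0\subset\mathcal U_0$, which is absurd.

Now let $h=f-\eta_2m_k$. Then $\nabla h(u_k)^Tg_k\ge(1-\zeta-\eta_2)\|g_k\|^2$, and $\omega(h,u_k,s_k)\le C$ by (3.1) and (3.3). The lemma gives $h(u_k+s_k)<h(u_k)$, that is, $f(u_k)-f(u_k+s_k)>\eta_2\,pred_k$. Thus
$$\delta_k<\min\{\nu_3,\kappa\|g_k\|\}\quad\Longrightarrow\quad\rho_k>\eta_2.\tag{3.5}$$

*(c) Conclusion.* Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k\ge K$, where $K>N$, and put
$$r:=\min\{\delta_K,\ \nu_3,\ \kappa\varepsilon,\ \nu_2\varepsilon\}.$$
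From iteration $K$ on, a radius below $r$ is never reduced, by (3.5). No radius is multiplied by a factor smaller than $\gamma_1$. Hence $\delta_k\ge\gamma_1r$ for all $k\ge K$.

Every rejection multiplies the radius by $\gamma_1<1$, so infinitely many iterations $k\geq K$ are successful. For each of them (3.4) gives $\lambda_k^A\|g_k\|\ge\nu_1\gamma_1r$, and (2.4) yields
$$f(u_k)-f(u_{k+1})>\eta_1\,pred_k\ge\eta_1\mu\alpha\nu_1\gamma_1\,r\varepsilon.\tag{3.6}$$
Therefore $f(u_k)\to-\infty$, although $f$ is bounded below on $\mathcal U_0$. □

**Remark:** Since the constants are explicit, the usual counting argument (cf. [3, 8]) gives a rate under the same hypotheses. Take $K=N+1$, with $N$ as in the proof. Suppose only that $\|g_k\|\ge\varepsilon$ for $K\le k<K+T$, and let $S$ of these $T$ iterations be successful. The bound on the radii and (3.6) remain valid on this range, so
$$S\le\frac{f(u_0)-\inf_{\mathcal U_0}f}{\eta_1\mu\alpha\nu_1\gamma_1\,r\varepsilon},\qquad \gamma_1r\le\delta_{K+T}\le\gamma_3^{S}\gamma_1^{T-S}\delta_K.$$
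Taking logarithms, we obtain
$$T\le1+S+\frac{S\ln\gamma_3+\ln(\delta_K/r)}{\ln(1/\gamma_1)}.$$
For small $\varepsilon$ we have $r=\min\{\kappa,\nu_2\}\,\varepsilon$, and so $T=O(\varepsilon^{-2})$.

## 4. Examples.

The following examples concern the hypotheses and are not part of the proof. In both, $n=1$ and the models are linear with $g_k>0$. The choice $\lambda_k^A=\delta_k/g_k$, $s_k=-\delta_k$ then satisfies all requirements of Algorithm 2, and $b_k=1$.

**Example 1.** *Condition (D) cannot be omitted.* Let $f(u)=u$ for $u>0$ and $f(u)=2$ for $u\le0$. Take $u_0=1$, so that $\mathcal L_0=(0,1]$, and let $\mathcal U_0=(0,\infty)$ and $m_k(u)=u$. The standard assumptions hold. The iterates stay in $(0,1]$, where the model gradient is exact, so (3.2) holds as well. Yet $g_k=1$ for every $k$.

**Example 2.** *The threshold for $\zeta$ is sharp.* Let
$$f(u)=\tfrac12u^2,\qquad\mathcal U_0=\mathbb R,\qquad u_0=1+\frac{\delta_0}{1-\gamma_2},\qquad m_k(u)=\frac{u_k}{\eta_2}\,u.$$
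As long as $u_k>0$, the quotient in (3.2) equals $1-\eta_2$, and
$$\rho_k=\eta_2\Big(1-\frac{\delta_k}{2u_k}\Big)<\eta_2.$$
By induction, $\delta_k\le\gamma_2^k\delta_0$ and $u_k\ge u_0-\sum_{j<k}\delta_j\ge1$. Hence $g_k\ge1/\eta_2$ for all $k$, and the theorem fails for $\zeta=1-\eta_2$.

## 5. Discussion and Concluding Remarks.

We have derived the TRPOD convergence theorem from one descent inequality, applied to $m_k(u)-\beta g_k^Tu$ and to $f-\eta_2m_k$. Part (a), together with (2.4), does the work of the quoted sufficient decrease results [1, Theorem 4.1 and Corollary 4.2]. Part (b) replaces the angle lemma [1, Lemma 4.3] and the quotient estimates [1, (4.15)–(4.18)]. Because (3.5) holds at each iteration $k>N$ and not merely in the limit, the summability argument [1, (4.14)] is not needed. Unlike the corresponding step of the classical proof (see e.g. [8, Theorem 2.2]), part (b) uses no Cauchy decrease bound. It needs only the sign of $pred_k$, which is why it retains the full range of $\zeta$.

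The individual ingredients are known. Lemma 3.1 is the standard descent estimate for gradient steps. The bound on $\lambda_k^B$ is the usual argument for Goldstein's step rule [6], which also underlies Toint's decrease theorem [10]. The threshold $1-\eta_2$, and the use of steps that align with $-g_k$ as the radius shrinks, are due to Carter [2]. The ratio test is also handled without a quotient in [5, Lemma 3.2], there after the radii have been shown to tend to zero. Part (c) is the textbook argument, see [4, Section 6.4], [7, Chapter 4] and [8, Theorem 3.2]. The contribution of this note is to reduce both tests to the same descent inequality, so that the textbook argument applies directly and at the sharp threshold.

As in [1], the conclusion concerns the model gradients $g_k$. It carries over to $\nabla f(u_k)$ if, in addition, $\|g_k-\nabla f(u_k)\|\le\zeta\|g_k\|$ for large $k$, since then $\|\nabla f(u_k)\|\le(1+\zeta)\|g_k\|$.
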